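\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Prefs}{\mathcal P}

\title{A Short Proof of the Envelope Characterization\\ for Shapley--Scarf Housing Markets with Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Shapley--Scarf housing markets with unrestricted strict preferences and agents partitioned into groups, \citet{demoor2026} prove that group rationality (GR), Pareto efficiency (PE), and non-obvious manipulability (NOM) with groups force a deterministic mechanism to have the best and worst cases of top trading cycles (TTC) with super-groups. We give a short proof of this theorem in its full generality. The idea is that the two extremes are just the best and worst houses that GR permits. One trading cycle, cut at its first agent outside the group, shows that the best house is attained both under the axioms and under TTC with super-groups. The only outside result needed is that TTC finds the unique core allocation. The same cut yields a converse: any mechanism with these best and worst cases satisfies GR and NOM with groups.
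\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the housing market of \citet{shapley1974}, each agent owns one house and trade takes place without money. When all strict preferences are allowed, individual rationality (IR), Pareto efficiency (PE), and strategy-proofness single out top trading cycles (TTC) \citep{ma1994}. \citet{ekici2024} obtains the same conclusion from pair efficiency, and \citet{ekicisethuraman2024} give a short proof of his result.

Uniqueness is lost if strategy-proofness gives way to the non-obvious manipulability (NOM) of \citet{troyanmorrill2020}, since IR and PE already imply NOM \citep{demoor2026,doi2026}. \citet{doi2026} recover TTC by considering joint misreports. \citet{demoor2026} keep misreports individual, but let each agent know the reports of her own group. They combine the resulting axiom, \emph{NOM with groups}, with \emph{group rationality} (GR), which guarantees each agent her house in the core of her group. Their main result (their Theorem~4) says that every mechanism satisfying GR, PE, and NOM with groups has the same \emph{envelope}, that is, the same best and worst cases, as every mechanism in a class called \emph{TTC with super-groups}.

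Their proof, the only one we know of, computes the best case. It defines a set of ``protected core houses'' by a fixed-point recursion. It then shows by induction that these houses never move, and builds trading paths from the agents' favorite unprotected houses. This is done once for TTC with super-groups (their Theorem~2), with separate constructions for houses owned inside and outside the group, and once more for mechanisms satisfying the axioms.

We show that the best case need not be computed (Theorem~\ref{thm:main}). Take the best house that an agent receives in any allocation respecting her group's guarantee. This house bounds her best case by definition, and the allocation that gives it to her already contains the cycle needed to attain the bound. The protected houses and both inductions thus disappear, and one construction replaces three. The same construction also proves that the envelope implies GR and NOM with groups (Theorem~\ref{thm:converse}). This converse is not needed for Theorem~\ref{thm:main}.

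Several ingredients are borrowed. From \citet{demoor2026} we keep the worst-case argument, the use of a single outsider willing to trade, and the misreport that ranks the target house first and the core house second. That this misreport preserves the core, as they also show, is an instance of Maskin monotonicity \citep[see][]{takamiya2001}. The observation that a chain of agents leading to $i$ stays in TTC as long as $i$ does is familiar from the proof of strategy-proofness \citep{roth1982}.

Sections~\ref{sec:model} and~\ref{sec:groups} recall the model and the axioms. Section~\ref{sec:envelope} contains the two theorems and their proofs.

\section{Model}
\label{sec:model}

Let $N$ be a finite set of agents and $H$ a set of $|N|$ houses. An allocation is a bijection $x:N\to H$, written $i\mapsto x_i$, and a fixed allocation $e$ describes the endowments. Let $\Prefs$ be the set of all strict rankings of $H$. Agent $i$ has a preference ${\succ_i}\in\Prefs$, with weak version $\succeq_i$. A mechanism $f$ assigns an allocation $f(\succ)$ to each profile ${\succ}\in\Prefs^N$.

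\subsection{Basic Axioms and the Core}

\begin{definition}[IR and PE]
An allocation $y$ Pareto dominates $x$ at $\succ$ if $y\neq x$ and $y_i\succeq_i x_i$ for all $i$. A mechanism $f$ satisfies PE if $f(\succ)$ is never Pareto dominated at $\succ$. It satisfies IR if $f_i(\succ)\succeq_i e_i$ for all $\succ$ and $i$.
\end{definition}

\begin{definition}[Core]
A coalition blocks an allocation if it can redistribute its own endowments so that all its members are weakly better off and one is strictly better off. The core consists of the allocations that no coalition blocks.
\end{definition}

In TTC, each remaining agent points to the holder of her favorite remaining house. One cycle, possibly a loop, is executed: its members take the houses they asked for and leave. This is repeated until nobody remains. With strict preferences, the core consists of exactly one allocation, and TTC returns it whichever cycle is chosen at each step \citep{shapley1974,roth1977}. In particular, TTC satisfies IR and PE.

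\section{Non-obvious Manipulability with Groups}
\label{sec:groups}

Fix any partition $G$ of $N$ into groups. Given $g\in G$, we call the agents in $N\setminus g$ \emph{outsiders} and split a profile as $(\succ_g,\succ_{-g})$. For $i\in g$, let
\[
O_i^f(\succ_g)=\{f_i(\succ_g,\succ_{-g})\mid {\succ_{-g}}\in\Prefs^{N\setminus g}\}.
\]
We write $b_i^f(\succ_i;\succ'_g)$ and $w_i^f(\succ_i;\succ'_g)$ for the best and worst elements of $O_i^f(\succ'_g)$ according to $\succ_i$. Let $c(\succ_g)$ be the core allocation of the market formed by $g$ and its endowments. Definitions~\ref{def:nom}--\ref{def:ttc} are due to \citet{demoor2026}.

\begin{definition}[NOM with groups]
\label{def:nom}
A mechanism $f$ satisfies NOM with groups if, whenever $i\in g\in G$ and $\succ'_g$ differs from $\succ_g$ only in the report of $i$,
\[
b_i^f(\succ_i;\succ_g)\succeq_i b_i^f(\succ_i;\succ'_g)
\quad\text{and}\quad
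w_i^f(\succ_i;\succ_g)\succeq_i w_i^f(\succ_i;\succ'_g).
\]
\end{definition}

\begin{definition}[GR]
A mechanism $f$ satisfies GR if $f_i(\succ)\succeq_i c_i(\succ_g)$ for all profiles $\succ$ and all $i\in g\in G$.
\end{definition}

Since $c_i(\succ_g)\succeq_i e_i$, a mechanism satisfying GR also satisfies IR.

\begin{definition}[Envelope equivalence]
The envelope of $f$ is the list of the houses $b_i^f(\succ_i;\succ_g)$ and $w_i^f(\succ_i;\succ_g)$, over all $i\in g\in G$ and ${\succ_g}\in\Prefs^g$. Mechanisms with the same envelope are envelope-equivalent.
\end{definition}

\section{The Envelope of TTC with super-groups}
\label{sec:envelope}

\begin{definition}[TTC with super-groups]
\label{def:ttc}
Take a family of nonempty unions of groups, called super-groups, that includes $N$ and every $g\in G$. List it so that no super-group precedes one of its proper subsets. The associated mechanism starts from $e$ and has one stage per super-group, in the listed order. In each stage, the members of the super-group run TTC with the houses they then hold.
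\end{definition}

Our description of the envelope uses one further notion.

\begin{definition}[Admissible allocations]
Given $g$ and $\succ_g$, an allocation $x$ of the whole market is admissible if $x_j\succeq_j c_j(\succ_g)$ for all $j\in g$. For $i\in g$, let $h_i^*(\succ_g)$ be the house that $i$ likes best in $\{x_i\mid x\text{ is admissible}\}$.
\end{definition}

Admissibility honors the guarantee of $g$ and asks nothing about the outsiders.

\begin{example}
Let $N=\{1,2,3\}$ and $g=\{1,2\}$, with $e_2\succ_1 e_3\succ_1 e_1$ and $e_3\succ_2 e_2\succ_2 e_1$. The core of $g$ involves no trade. The allocation $(e_2,e_3,e_1)$ is admissible, so $h_1^*(\succ_g)=e_2$. If agent~2 instead ranks $e_2$ first, she keeps it in every admissible allocation, and $h_1^*(\succ_g)=e_3$.
\end{example}

We now prove the main theorem of \citet{demoor2026}, together with their Theorem~2.

\begin{theorem}
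\label{thm:main}
Let $f$ be a mechanism satisfying GR, PE, and NOM with groups, or a TTC with super-groups mechanism. Then, for all $i\in g\in G$ and ${\succ_g}\in\Prefs^g$,
\[
w_i^f(\succ_i;\succ_g)=c_i(\succ_g)
\quad\text{and}\quad
b_i^f(\succ_i;\succ_g)=h_i^*(\succ_g).
\]
Hence every mechanism of the first kind is envelope-equivalent to every mechanism of the second kind.
\end{theorem}

\begin{proof}
Mechanisms of both kinds satisfy GR and PE. Indeed, under TTC with super-groups, the first stage involving a member of a group is that group's own stage, later stages hurt nobody, and the last stage is TTC on $N$.

Fix $g$, $i$, and $\succ_g$, and put $h^*=h_i^*(\succ_g)$. Let $c$ be the allocation that agrees with $c(\succ_g)$ on $g$ and with $e$ elsewhere. Since $g$ does not block its own core allocation,
\begin{equation}
\label{eq:only}
\text{$c$ is the only admissible allocation in which all outsiders keep their houses.}
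\end{equation}

By GR, every outcome $f(\succ_g,\succ_{-g})$ is admissible, so it gives $i$ a house between $c_i$ and $h^*$. If all outsiders rank their endowments first, the outcome is $c$, by IR and \eqref{eq:only}. This settles the worst case. It remains to show that $b_i^f(\succ_i;\succ_g)\succeq_i h^*$ when $h^*\succ_i c_i$.

\medskip\noindent\emph{Cutting a cycle.}
Take an admissible $x$ with $x_i=h^*$. The passage from $c$ to $x$ splits into disjoint cycles. Let $i=a_0,a_1,\ldots$ be the cycle through $i$, so that $x_{a_r}=c_{a_{r+1}}$. It contains an outsider, since otherwise executing it alone would contradict \eqref{eq:only}. Let $t=a_m$ be the first outsider, and let $C$ be the cycle $a_0\to a_1\to\cdots\to a_m\to a_0$. Let $t$ rank $c_i$ first and $e_t$ second, and let all other outsiders rank their endowments first. At the resulting profile ${\succ}=(\succ_g,\succ_{-g})$:
\begin{enumerate}
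\item[(a)] Each agent on $C$ strictly prefers her successor's house under $c$ to her own. In particular, $c$ is Pareto dominated.
\item[(b)] Every allocation that Pareto dominates $c$ gives $c_i$ to $t$.
\end{enumerate}
Property (a) holds for $t$ by construction, and for the others because $x$ is admissible. For (b), such an allocation is admissible and leaves each outsider other than $t$ with her endowment. By \eqref{eq:only} it moves $t$, and the only house that $t$ prefers to $e_t$ is $c_i$.

\medskip\noindent\emph{Mechanisms satisfying the axioms.}
Obtain $\succ'$ from $\succ$ by letting $i$ rank $h^*$ first and $c_i$ second. Property (a) persists, as $c_{a_1}=h^*$. The set of houses that $i$ ranks above $c_i$ can only shrink, so no new allocation Pareto dominates $c$ and no new coalition blocks $c(\succ_g)$. Thus (b) persists, and $c(\succ'_g)=c(\succ_g)$.

At $\succ'$, everybody weakly prefers $f(\succ')$ to $c$, by GR and IR. Also $f(\succ')\neq c$, by PE and (a). By (b), agent $i$ therefore gives up $c_i$, and so receives $h^*$, the only house she ranks higher. NOM with groups now yields
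\[
b_i^f(\succ_i;\succ_g)\succeq_i b_i^f(\succ_i;\succ'_g)\succeq_i h^*.
\]

\noindent\emph{TTC with super-groups.}
Run the mechanism at $\succ$. No outsider prefers another outsider's endowment to her own, so the allocation after the stage of $g$ is $c$. By PE and (a), some later cycle changes this allocation. The first such cycle produces a Pareto improvement on $c$, so by (b) it contains $i$ and $t$. Its super-group thus includes $g\cup\{t\}$, and hence all of $C$.

No agent on $C$ has left this stage earlier. The first to do so would have kept her house under $c$ while her successor's was still available, contrary to (a). So $h^*=c_{a_1}$ is available when $i$ trades. Since later stages do not hurt her, $f_i(\succ)\succeq_i h^*$.
\end{proof}

Cutting a cycle also gives a converse. Here we use one more classical result: TTC is strategy-proof, that is, no agent obtains a better house from it by changing only her own report \citep{roth1982}.

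\begin{theorem}
\label{thm:converse}
A mechanism that is envelope-equivalent to a TTC with super-groups mechanism satisfies GR and NOM with groups.
\end{theorem}

\begin{proof}
Such a mechanism $f$ has the envelope in Theorem~\ref{thm:main}, whose worst cases give GR. Fix $i\in g\in G$ and $\succ_g$, define $c$ and $h^*$ as before, and let $\succ'_g$ differ from $\succ_g$ only in the report of $i$. The set $O_i^f(\succ'_g)$ contains $c_i(\succ'_g)$, and $c_i\succeq_i c_i(\succ'_g)$ by strategy-proofness. So the misreport does not improve the worst case.

For the best case, let $x=f(\succ'_g,\succ_{-g})$ for an arbitrary $\succ_{-g}$. We must show that $h^*\succeq_i x_i$, and we may assume $x_i\succ_i c_i$. Run TTC within $g$ at $\succ_g$, and let $S$ be the set of agents who leave before $i$. Their cycles can also be executed first at $\succ'_g$, so GR gives $x_j\succeq_j c_j$ for all $j\in S$.

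Follow the cycle $i=a_0,a_1,\ldots$ with $x_{a_r}=c_{a_{r+1}}$. Since it returns to $i\notin S$, there is a least $m\geq1$ with $a_m\notin S$. Each $a_r$ with $r<m$ strictly prefers $c_{a_{r+1}}$ to $c_{a_r}$. If $a_m$ belonged to $g$, she would thus have left with $c_{a_m}$ before $a_{m-1}\in S\cup\{i\}$ left, which would put her in $S$. Hence $a_m$ is an outsider. Starting from $c$, the cycle $a_0\to\cdots\to a_m\to a_0$ then produces an allocation that is admissible for $\succ_g$ and gives $x_i$ to $i$. Therefore $h^*\succeq_i x_i$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:converse} applies to TTC with super-groups itself, which satisfies PE, and so recovers Theorem~3 of \citet{demoor2026}. It also corrects the last sentence of their Remark~9, according to which a mechanism with this envelope may violate NOM with groups.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

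With unrestricted strict preferences, the envelope of TTC with super-groups is the widest one compatible with GR. Describing it in this way reduces the theorem of \citet{demoor2026} to two properties of a single cycle. Together with the converse, it follows that a Pareto efficient deterministic mechanism satisfies GR and NOM with groups exactly when it has this envelope. The proof needs agents to be able to rank two prescribed houses first and second, so restricted preference domains may call for a different argument.

\end{document}
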